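\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PFM}{\textsc{Proportionally Fair Matching}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\title{An Approximation Scheme for Proportionally Fair Matching\\ with Multiple Groups and No Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proportional fairness requires every group to receive a prescribed share of a solution. In proportionally fair matching, the edges of a graph are divided into $\ell$ groups, and one seeks a largest matching in which the share of each group lies between $\alpha$ and $\beta$. Bandyapadhyay, Fomin, Inamdar and Simonov gave a $1/(4\ell)$-approximation that runs in $2^\ell n^{O(1)}$ time and may violate both bounds. We give a randomized $(1-\eps)$-approximation that violates neither bound and runs in $(1/\eps)^{O(\ell)}n^{O(1)}$ time, for all graphs and all $\alpha,\beta$. The exponent cannot be reduced to $o(\ell)$ unless $k$-\textsc{Clique} can be solved in $f(k)n^{o(k)}$ time. We also obtain a constant ratio without violation in $2^\ell n^{O(1)}$ time.
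\end{abstract}

\section{Introduction}
An algorithm that only maximizes the size of an assignment may leave an entire group of people out. A common remedy, derived from the notion of disparate impact \cite{Feldman}, is to bound the share of every group from both sides. Chierichetti et al.\ \cite{CKLV} brought this requirement to matchings. Every edge belongs to one of $\ell$ groups, and a matching is $(\alpha,\beta)$-balanced if every group supplies between an $\alpha$ and a $\beta$ fraction of its edges.

As an example, consider assigning applicants to jobs when there are two large groups and several small ones, and $\beta=0.499$. At least one assignment in $500$ must then come from a small group. If such assignments are scarce, losing one of them costs $500$ assignments in total. Thus an error of a few edges per group can destroy a constant fraction of the solution once fairness is enforced.

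Chierichetti et al.\ gave a randomized exact algorithm with running time $n^{O(\ell)}$. Bandyapadhyay, Fomin, Inamdar and Simonov \cite{BFIS} removed $\ell$ from the exponent of $n$. For $\alpha>0$, they find in $2^\ell n^{O(1)}$ time a matching of size at least $\OPT/(4\ell)$ that violates the bounds by a factor of at most $1+4\ell/\OPT$. They showed that no approximation without violation runs in $2^{o(\ell)}n^{O(1)}$ time under the Exponential Time Hypothesis (ETH), and asked whether the factor $\ell$ or the violation can be removed. We address the following stronger question. \emph{Can one get arbitrarily close to the optimum, with no violation, in time single-exponential in the number of groups?}

\subsection{Our results and contributions}
We prove three results for general graphs.
\begin{itemize}
\item Our main result is a randomized $(1-\eps)$-approximation with no violation that runs in $(1/\eps)^{O(\ell)}n^{O(1)}$ time (Theorem~\ref{thm:main}). It assumes nothing about $\alpha$, $\beta$ or the size of the optimum. For fixed $\eps$ the running time is $2^{O(\ell)}n^{O(1)}$, and $\eps=1/n$ recovers the exact $n^{O(\ell)}$ bound.
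\item The constant in this exponent is large. For $\alpha>0$ we therefore also give a constant ratio with no violation in time $2^\ell n^{O(1)}$, the running time of \cite{BFIS} (Theorem~\ref{thm:const}).
\item A scheme running in $f(\ell)(1/\eps)^{o(\ell)}n^{O(1)}$ time would solve $k$-\textsc{Clique} in $f'(k)n^{o(k)}$ time (Theorem~\ref{thm:hard}).
\end{itemize}
The difficult instances resemble the example above. They have \emph{light} groups, which cannot afford rounding errors, and \emph{heavy} groups, which are too large to be counted exactly. The two kinds compete for the same vertices. We construct a reference matching that contains all but $\ell/\eps^{O(1)}$ edges of some good solution, and then search around it algebraically.

The construction has two ingredients. A telescoping exchange argument shows that a few guessed bits yield a \emph{fractional} matching close to a good fractional solution (Section~\ref{sec:two}). A stability property of random matchings then turns it into an \emph{integral} matching close to a good integral solution (Section~\ref{sec:hc}). The scheme itself is in Section~\ref{sec:main}, and the other two results are in Sections~\ref{sec:const} and~\ref{sec:hard}.

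\subsection{Related work}
Duppala et al.\ \cite{Duppala} study the weighted problem in bipartite graphs. In polynomial time they obtain half of the optimum in expectation. Each fairness constraint holds approximately, with a probability that depends on the fractional size of the group. For $\alpha=0$ and large solutions they avoid the violation, with ratio close to $1/2$. We do not consider weights.

Several papers round fractional matchings under side constraints. Approximation schemes for a fixed number of budgets appear in \cite{CVZ,GRSZ}, and an additive guarantee for three colors appears in \cite{ADS}. Balasubramanian, Kalyanasundaram and Velauthapillai \cite{BKV} round bipartite fractional matchings with a loss of $O(\log |E|)$ per color, and survey other recent bounds. Such results do not suffice for exact fairness. For instance, a $4$-cycle with two alternating colors has a balanced fractional perfect matching, but no nonempty balanced matching when $\alpha>0$. Lassota and Ligthart \cite{LL} show that matching with additional linear constraints is W[1]-hard in the number of constraints.

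Our stability lemma concerns hard-core distributions on matchings. Kahn and Kayll \cite{KK} proved that these have bounded activities and decaying correlations when the marginals lie in a shrunken matching polytope. Yoshida and Zhang \cite{YZ} used uniform activities to obtain matchings of low sensitivity, with exponential dependence on $1/\eps$. We need prescribed marginals and polynomial bounds. Our proof uses path switching \cite{HL}, coupling along a path of disagreement \cite{BB}, and Marton's passage from entropy to distance \cite{Marton}.

\section{Preliminaries}
Let $G=(V,E)$ be a simple graph on $n$ vertices whose edges are partitioned into color classes $E_c$, for $c\in C=\{1,\dots,\ell\}$. We write $M_c=M\cap E_c$, and call $(|M_c|)_{c\in C}$ the \emph{count vector} of $M$. The \emph{distance} between two matchings is the size of their symmetric difference.

\begin{definition}
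A matching $M$ is \textbf{$(\alpha,\beta)$-balanced} if $\alpha|M|\le |M_c|\le\beta|M|$ for all $c\in C$. \PFM{} asks for a largest such matching.
\end{definition}

As in \cite{BFIS}, a $(\rho,\Gamma)$-approximation has ratio $\rho$ and violates the bounds by a factor of at most $\Gamma$. We use $\OPT$ and $\OPT_c$ for a fixed optimum and its color classes, and also for their sizes. We may assume $\OPT>0$. With $a=\min_c\OPT_c$ and $b=\max_c\OPT_c$, we have
\[
\alpha\le a/\OPT\le 1/\ell\le b/\OPT\le\beta .
\]

A \emph{fractional matching} is a point of the polytope $P$, the convex hull of the incidence vectors $\one_M$ of matchings. We write $x(Q)=\sum_{e\in Q}x_e$. In polynomial time one can solve linear programs over $P$ with additional constraints, and express a rational point of $P$ as a convex combination of at most $|E|+1$ matchings \cite{GLS}.

To \emph{insert} a matching $A$ into a matching $F$ means to delete the edges of $F$ that meet $V(A)$ and then add $A$. At most $2|A\setminus F|$ edges of $F$ are lost, so the result is within distance $3|A\setminus F|$ of $F$.

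We need three tools. The first applies the algebraic method for exact matching \cite{MVV,CGM}.

\begin{lemma}\label{lem:search}
Given a matching $F$ and an integer $d$, one can compute in $(2+d/\ell)^{O(\ell)}n^{O(1)}$ time a list of matchings within distance $3d$ of $F$ such that the following holds with probability at least $0.99$. For every matching $N$ with $|N\setminus F|\le d$, some listed $M$ has $|M_c|\ge|N_c|$ for all $c$.
\end{lemma}
\begin{proof}
Since $N$ can be inserted into $F$, it suffices to list one matching for each count vector that occurs within distance $3d$ of $F$. Replace each edge of $F$ by a path with three edges. Add a clique on $n$ new vertices and join them to all of $V$. A perfect matching of the new graph induces a matching $M$ of $G$, where an edge of $F$ lies in $M$ if its middle edge is unused. Every matching of $G$ arises in this way.

Label the edges of $E_c\setminus F$ with $X_c$, the middle edges of $F_c$ with $Y_c$, and all other edges with $1$. The product of the labels of a perfect matching has degree $|M\triangle F|$ and determines the count vector of $M$. Multiply the entries of the Tutte matrix by the labels. A monomial in the $X_c,Y_c$ has a nonzero coefficient in the Pfaffian exactly when some perfect matching realizes it.

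The Pfaffian has division-free circuits of polynomial size \cite{MSV}, so we may discard all terms of degree above $3d$ while computing it. Only $B=\binom{3d+2\ell}{2\ell}$ monomials remain. We test a coefficient by substituting random elements of a field of size $Bn^{O(1)}$ for the Tutte variables. For each realizable monomial, we delete edges as long as it stays realizable, which leaves a perfect matching. By the Schwartz--Zippel lemma, all tests are correct with probability at least $0.99$. The time is $(Bn)^{O(1)}$.
\end{proof}

The second tool combines the merging of matchings along short segments \cite{CVZ,GRSZ} with the Beck--Fiala theorem \cite{BF}. That theorem finds in polynomial time, for vectors $v_i$ with $\|v_i\|_1\le s$, signs such that $\|\sum_i\pm v_i\|_\infty\le2s$.

\begin{lemma}\label{lem:round}
For $x\in P$, $F\subseteq E$ and an integer $p\ge1$, the support of $x$ contains a matching $M$ with $|M\setminus F|\le x(E\setminus F)$ and $|M_c|\ge(1-1/p)x(E_c)-170p$ for all $c$. For rational $x$, it can be found in polynomial time.
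\end{lemma}
\begin{proof}
Call the sets $E_c\cap F$ and $E_c\setminus F$ \emph{classes}. Let $2^h$ be the least power of two that is at least $(|E|+1)^2$. Decompose $x$, round the coefficients down to multiples of $2^{-h}$, and pad with empty matchings. This gives a list of $2^h$ matchings that have on average at least $x(Q)-1$ edges in each class $Q$.

For $j=h,\dots,1$ we halve the list as follows. Let $L=2pj^2$, and let $n_Q$ be the number of edges of class $Q$ in the list, with multiplicity. Pair up the $2^j$ matchings. Each pair forms paths and even cycles, where a common edge is a cycle of length two. Divide every component into full blocks of $L$ consecutive edges and at most one shorter block.

Delete one edge from every full block so that, over all pairs, at most $\lceil n_Q/L\rceil$ edges of each class $Q$ are deleted. This is a flow problem between blocks and classes. It has an integral solution because weight $1/L$ on each edge of a full block is a fractional one.

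The remaining pieces have fewer than $3L$ edges each. In every piece we keep the edges of one of its two matchings, which turns each pair into a single matching. We make these choices by applying the Beck--Fiala theorem to all pieces at once, where $v_i$ is the difference between the class counts of the two options for piece $i$. At least $\frac12(n_Q-n_Q/L-1)-3L$ edges of class $Q$ are kept. Hence the new average is at least $1-1/L$ times the old one, minus $7L2^{-j}$.

We have $\sum_j 1/(2pj^2)<1/p$ and $\sum_j14pj^22^{-j}\le84p$. So the final matching has at least $(1-1/p)x(Q)-85p$ edges in each class. This remains true after discarding edges until each class has at most $\lfloor x(Q)\rfloor$ of them.
\end{proof}

The third tool restores fairness by discarding edges. A matching $M$ has a balanced subset of size $t$ exactly when there are integers $t_c\in[\alpha t,\min\{\beta t,|M_c|\}]$ with sum $t$. So a largest balanced subset can be found in polynomial time.

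\begin{lemma}\label{lem:trim}
Let $b'\ge1$ be an integer, $\rho=b'/b$ and $t=\lceil\rho\,\OPT\rceil$. Suppose that
\[
\text{(i) } |M_c|\ge at/\OPT \text{ for all } c,\qquad\text{(ii) } \sum_{c}\min\{|M_c|,b'\}\ge\rho\,\OPT .
\]
Then the matching $M$ has a balanced subset of size at least $t$.
\end{lemma}
\begin{proof}
Let $a'=\lceil at/\OPT\rceil$. If $\ell a'\ge t$, take $a'$ edges of each color. All shares are then $1/\ell\in[\alpha,\beta]$. Otherwise $\ell a'<t\le\sum_c\min\{|M_c|,b'\}\le\ell b'$, so there are integers $t_c\in[a',\min\{|M_c|,b'\}]$ with sum $t$. They are feasible because $a'\ge\alpha t$ and $b'=\rho b\le\beta t$.
\end{proof}

\section{A $(1-\eps,1)$-Approximation for \PFM}\label{sec:main}
Let $0<\eps\le1/2$. Fix $\delta=\Theta(\eps)$ such that $1/\delta$ is an integer, $\delta\le\eps/4$, and $\delta$ is below a sufficiently small absolute constant. Call a color $c$ \emph{heavy} if $\OPT_c\ge(1-\delta)b$, and \emph{light} otherwise. The main work lies in the next lemma, which is proved in Section~\ref{sec:two}.

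\begin{lemma}\label{lem:two}
Given $H\subseteq C$ and integers $k_0\le n$ and $R\ge\ell$, one can compute in $(R/(\delta\ell))^{O(\ell)}n^{O(1)}$ time a list of matchings with the following property. Suppose that $A\cup N$ is a matching, where $A$ has no color from $H$ and covers at most $R$ vertices, and $N$ consists of $k_0$ edges of each color in $H$. Then, with probability at least $2/3$, some listed $M$ has $|M_c|\ge|A_c|$ for all $c\notin H$ and $|M_c|\ge(1-\delta)k_0$ for all $c\in H$.
\end{lemma}

\noindent\textbf{The Algorithm.} Suppose for now that we know the numbers $\OPT$, $a$ and $b$, the set $H$ of heavy colors, and the number $\Sigma$ of light edges in $\OPT$. We generate candidate matchings in one of three ways.
\begin{enumerate}
\item If $b\le1/\delta$, apply Lemma~\ref{lem:search} with $F=\emptyset$ and $d=\ell/\delta$.
\item If $b>1/\delta$ and $\Sigma\ge\ell/\delta^4$, find $x\in P$ with $x(E)=\OPT$ and $a\le x(E_c)\le b$ for all $c$, such that the light colors have $x(E_c)\le(1-\delta)b$ and total value $\Sigma$. Round $x$ by Lemma~\ref{lem:round} with $p=1/\delta$. If $a<170/\delta^2$, use Lemma~\ref{lem:search} to find a matching with exactly $a$ edges of each color, and insert it into the result.
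\item If $b>1/\delta$ and $\Sigma<\ell/\delta^4$, apply Lemma~\ref{lem:two} with $R=2\ell/\delta^4$ and $k_0=\lceil(1-\delta)b\rceil$.
\end{enumerate}
Return the largest balanced subset of any candidate, or the empty matching if there is no candidate.

\subsection{The Analysis}
\begin{lemma}
With probability at least $2/3$, the output has at least $(1-4\delta)\OPT$ edges.
\end{lemma}
\begin{proof}
Assume that the randomized subroutine succeeds. In Case 1 we have $\OPT\le\ell/\delta$, so the output is optimal. In the other cases we use Lemma~\ref{lem:trim} with $b'=\lfloor(1-3\delta)b\rfloor$. As $\OPT\ge b>1/\delta$, we have $1-4\delta\le\rho\le1-3\delta$ and $t\le(1-2\delta)\OPT$. So (i) holds whenever $|M_c|\ge(1-2\delta)a$ for all $c$.

In Case 2, $\OPT$ is a feasible solution of the linear program. If $a\ge170/\delta^2$, rounding gives $|M_c|\ge(1-2\delta)a$. Otherwise the insertion gives $|M_c|\ge a$. For (ii), observe that
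\[
\min\{(1-\delta)x(E_c),b'\}\ge
\begin{cases}\rho\, x(E_c)&\text{if $c$ is heavy,}\\ (1+\delta)\rho\, x(E_c)&\text{if $c$ is light.}\end{cases}
\]
These values sum to $\rho\,\OPT+\delta\rho\Sigma\ge\rho\,\OPT+\ell/(2\delta^3)$. The additive rounding errors and the insertion together cost at most $170\ell/\delta+340\ell/\delta^2\le\ell/(2\delta^3)$ edges. Hence (ii) holds.

In Case 3, some candidate has $|M_c|\ge(1-2\delta)\OPT_c$ for all $c$. This gives (i), and also (ii) because $b'\ge\rho\,\OPT_c$.
\end{proof}

There are $2^\ell n^{O(1)}$ choices for $\OPT,a,b,H,\Sigma$. We try them all and keep the best output. Each choice takes $(1/\delta)^{O(\ell)}n^{O(1)}$ time and yields a balanced matching, whether or not the choice is correct.

\begin{theorem}\label{thm:main}
For $0<\eps\le1/2$, there is a randomized $(1/\eps)^{O(\ell)}n^{O(1)}$ time algorithm for \PFM{} whose output is always $(\alpha,\beta)$-balanced and, with probability at least $2/3$, has size at least $(1-\eps)\OPT$.
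\end{theorem}

\section{Combining Light and Heavy Colors}\label{sec:two}
We now prove Lemma~\ref{lem:two}. Given \emph{activities} $\lambda_e\ge0$ on the edges of a graph, the \emph{hard-core distribution} selects each matching $X$ with probability proportional to $\prod_{e\in X}\lambda_e$. Its \emph{marginals} are the numbers $\Pr[e\in X]$. We call it \emph{$q$-loose} if every vertex is uncovered with probability at least $1/q$. Throughout, $q$ is an integer above a sufficiently large absolute constant. The following two lemmas are proved in Section~\ref{sec:hc}.

\begin{lemma}\label{lem:sample}
Let $\bar x\in P$ have support $U$, and let $x=(1-1/q)\bar x$.
\begin{enumerate}
\item[(a)] Some $q$-loose hard-core distribution on $U$ has marginals $x$.
\item[(b)] Suppose that $T\bar x$ is integral for an integer $T\ge1$. Then some $q$-loose hard-core distribution on $U$ has marginals equal to $x$ on all but $qT|U|/\ell$ edges, and can be sampled within total variation distance $1/4$ in $2^{O(\ell)}(nqT)^{O(1)}$ time.
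\end{enumerate}
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
Let $K$ be a graph with at most $m$ edges and maximum degree at most $2q^3$. Let $\mu,\nu$ be $q$-loose hard-core distributions on $K$ whose marginals differ on at most $w$ edges, where $1\le w\le m$. If a set $\mathcal A$ of matchings has $\nu(\mathcal A)\ge e^{-w}$, then a sample from $\mu$ is within distance $q^{11}\sqrt{mw}$ of $\mathcal A$ with probability at least $1-e^{-w}$.
\end{lemma}

Our algorithm maintains a reference matching $F$ and a demand $k$ for the colors in $H$. It updates them in rounds.

\medskip\noindent\textbf{Round.} A round has a parameter $q$. Put
\[
T=q^3,\qquad \gamma=k/q,\qquad d=Rq^{40},\qquad \mathcal J=\{j\in\mathbb Z^H:\|j\|_1\le\ell/q^6\}.
\]
\begin{enumerate}
\item For $t=1,\dots,T$, choose $j_t\in\mathcal J$ uniformly at random. Find $x\in P$ with
\begin{equation}\label{eq:lp}
x(E\setminus F)\le2d\qquad\text{and}\qquad x(E_c)\ge k+(j_t(c)-1)\gamma\quad\text{for all }c\in H,
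\end{equation}
and abort if there is none. Round $x$ by Lemma~\ref{lem:round} with $p=q^3$. Let $M_t$ be the matching obtained by inserting the result into $F$. Thus $|M_t\triangle F|\le6d$.
\item Let $\bar x=\frac1T\sum_t\one_{M_t}$, $I=\bigcap_tM_t$ and $U=(\bigcup_tM_t)\setminus I$. Sample a matching $X\subseteq U$ by applying Lemma~\ref{lem:sample}(b) to the restriction of $\bar x$ to $U$. Replace $F$ by $I\cup X$, and $k$ by $\lceil k-10\gamma\rceil$.
\end{enumerate}
The new $F$ is a matching, since no edge of $I$ meets an edge of $U$.

\medskip\noindent\textbf{The Algorithm.} If $k_0>R/\delta^3$, find $x\in P$ with $x(E_c)\ge k_0$ for all $c\in H$, and round it with $p=2/\delta$. Apply Lemma~\ref{lem:search} with $F=\emptyset$ and $d=R$. For each matching found, list the result of inserting it into the rounded matching.

Otherwise, start with $F=\emptyset$ and $k=k_0$. In decreasing order of $q$, run one round for each power of two $q$ with $q\ge\delta^{-3}$ and $R(q/2)^{40}<\ell k_0$. Then apply Lemma~\ref{lem:search} to $F$ with $d=R/\delta^{120}$. Perform $\lceil3e^\ell\rceil$ independent runs of this process and list all matchings found.

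\subsection{The Analysis}
If $k_0>R/\delta^3$, each color in $H$ loses at most $\delta k_0/2+340/\delta+6R\le\delta k_0$ edges. With probability at least $0.99$, one inserted matching has at least $|A_c|$ edges of every color $c$. This proves Lemma~\ref{lem:two} in that case, so assume $k_0\le R/\delta^3$.

A round multiplies $k$ by at least $1-10/q$, so $k\ge(1-20\delta^3)k_0\ge(1-\delta)k_0$ throughout. In every round we have $Rq^{40}<2^{41}\ell k$. As $q\ge\delta^{-3}$ is large and $R\ge\ell$, it follows that
\begin{equation}\label{eq:range}
Rq^{39}\le\ell k,\qquad k\le Rq,\qquad\text{and hence}\qquad k\ge q^{39},\qquad\ell\ge q^{38},\qquad d/\ell\le Rq^2 .
\end{equation}
Call $(F,k)$ \emph{$d$-good} if some matching $N$ avoids $V(A)$, consists of exactly $k$ edges of each color in $H$, and has $|N\setminus F|\le d$. In the next two lemmas we consider a round that starts with a $d$-good pair, and let $N$ be such a matching.

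The matchings $M_t$ are computed without knowledge of $A$, so they may use vertices of $V(A)$. In the analysis we repair them by exchanging edges with $N$ near these vertices. Whatever a color loses in $M_t$ is gained by $N$, up to a small error. So the next linear program can afford to ask for that much more, and the losses telescope.

\begin{lemma}\label{lem:tele}
With probability at least $e^{-\ell/q}$, after Step 1 there is $\bar y\in P$ such that
\begin{enumerate}
\item[(a)] the support of $\bar y$ lies in $N\cup\bigcup_tM_t$ and avoids $V(A)$;
\item[(b)] $\bar y$ and $\bar x$ differ on at most $5q^4R$ edges;
\item[(c)] $\bar y(E_c)\ge k-7\gamma$ for all $c\in H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=5qR$. We construct $y_1,\dots,y_T\in P$ and $z_1,\dots,z_{T+1}\in P$, with $z_1=\one_N$ and $\|z_t-\one_N\|_1\le r$. Given $z_t$, define
\[
u_t(c)=\min\{z_t(E_c)-k,\;q^2k\}\qquad(c\in H).
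\]
Then $\|u_t\|_1\le r$. Call $j_t$ \emph{correct} if it is obtained by rounding every entry of $u_t/\gamma$ toward zero. This vector lies in $\mathcal J$, because $r/\gamma=5q^2R/k\le\ell/q^6$ by \eqref{eq:range}.

Suppose that $j_t$ is correct. Then $z_t$ satisfies \eqref{eq:lp}, as $z_t(E\setminus F)\le d+r$. The demand for $c$ in \eqref{eq:lp} lies between $k+u_t(c)-2\gamma$ and $(q^2+1)k$. Rounding falls short of it by at most $(q^2+1)k/q^3+170q^3\le2\gamma$. Hence
\begin{equation}\label{eq:Mt}
|M_t\cap E_c|\ge k+u_t(c)-4\gamma .
\end{equation}

\emph{The exchange.} Let $D=\{c\in H:u_t(c)>(q^2-1)k\}$ and $S=V(A)\cup\bigcup_{c\in D}V(N_c)$. Then $|S|\le R+2r/(q^2-1)\le2R$. In the graph $M_t\cup N$, define the \emph{level} $\operatorname{lev}(e)$ of an edge as the distance from $S$ to its nearer endpoint, possibly infinite. Adjacent edges have levels that are both infinite or differ by at most one. The graph has maximum degree at most two, so at most $2(q+2)|S|\le r$ edges have level at most $q+1$. For $0\le i<q$, the sets
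\begin{align*}
Y_i&=\{e\in N:\operatorname{lev}(e)\le i\}\cup\{e\in M_t:\operatorname{lev}(e)\ge i+2\},\\
Z_i&=\{e\in M_t:\operatorname{lev}(e)\le i+1\}\cup\{e\in N:\operatorname{lev}(e)\ge i+3\}
\end{align*}
are matchings. Let $y_t=\frac1q\sum_i\one_{Y_i}$ and $z_{t+1}=\frac1q\sum_i\one_{Z_i}$.

On edges of level above $q+1$, $y_t$ agrees with $\one_{M_t}$ and $z_{t+1}$ agrees with $\one_N$. In particular $\|z_{t+1}-\one_N\|_1\le r$, as required. Every $Y_i$ avoids $V(A)$ and contains $N_c$ for all $c\in D$. Moreover, $\one_{Y_i}+\one_{Z_i}$ equals $\one_{M_t}+\one_N$ minus the edges of $N$ of level $i+1$ or $i+2$. Therefore
\begin{equation}\label{eq:swap}
y_t+z_{t+1}\ge\one_{M_t}+(1-2/q)\one_N .
\end{equation}

\emph{Telescoping.} We claim that for every $c\in H$,
\begin{equation}\label{eq:tele}
y_t(E_c)\ge k+u_t(c)-u_{t+1}(c)-6\gamma .
\end{equation}
If $u_{t+1}(c)=z_{t+1}(E_c)-k$, this follows from \eqref{eq:Mt} and \eqref{eq:swap}. Otherwise $u_{t+1}(c)=q^2k$. Then the right side is negative for $c\notin D$, and it is at most $k\le y_t(E_c)$ for $c\in D$.

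If all $j_t$ are correct, put $\bar y=\frac1T\sum_ty_t$. Property (a) is clear, and (b) holds as $Tr=5q^4R$. Averaging \eqref{eq:tele} gives (c), because $u_1=0$ and $u_{T+1}(c)/T\le\gamma$.

Finally, with $\xi=q^{-5}$ we have
\[
|\mathcal J|\le\xi^{-\ell/q^6}\Big(\sum_{i\in\mathbb Z}\xi^{|i|}\Big)^{\ell}\le\exp\big(5\ell q^{-6}\ln q+3\ell q^{-5}\big)\le e^{\ell/q^4}.
\]
So all $T=q^3$ choices are correct with probability at least $e^{-\ell/q}$.
\end{proof}

\begin{lemma}\label{lem:step2}
If $\bar y$ as in Lemma~\ref{lem:tele} exists, then with probability at least $1/2$ the pair produced by Step 2 is $R(q/2)^{40}$-good.
\end{lemma}
\begin{proof}
Let $Y$ be the set of edges on which $\bar x$ and $\bar y$ differ, and let $K$ be the graph with edge set $U\cup Y$. Its maximum degree is at most $T+1$. Since $|U|\le6dT$, it has at most $m=Rq^{44}$ edges. Outside $K$, the vector $\bar y$ is the incidence vector of $I'=I\setminus Y$.

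Let $\mu$ be the distribution given by Lemma~\ref{lem:sample}(b) in Step 2. Let $\nu$ be given by Lemma~\ref{lem:sample}(a) for the restriction of $\bar y$ to $K$. Extend both to $K$ by zero activities. By \eqref{eq:range}, the number of edges on which their marginals differ is at most
\[
|Y|+qT|U|/\ell\le5q^4R+6q^9R\le Rq^{10}=:w .
\]

Matchings of $K$ have at most $B=\binom{m+\ell}{\ell}$ count vectors, and
\[
m\le B\le\binom{m+R}{R}\le\big(e(1+q^{44})\big)^R\le e^{w/2}.
\]
Call a count vector $\kappa$ \emph{popular} if its probability $\pi_\kappa$ under $\nu$ is at least $B^{-2}$. The other vectors have total probability at most $1/B$, so they contribute at most $1$ to the expected count of any color.

For each popular $\kappa$, apply Lemma~\ref{lem:stable} to the set of matchings in the support of $\nu$ with count vector $\kappa$. We take a union bound and account for the sampling error. With probability at least $1-Be^{-w}-1/4\ge1/2$, every one of these sets has a member $N^\kappa$ within distance $q^{11}\sqrt{mw}=Rq^{38}$ of $X$.

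In that case let $y'=\one_{I'}+\sum_{\kappa\text{ popular}}\pi_\kappa\one_{N^\kappa}$. This vector is supported in the support of $\bar y$, and it lies in $P$ because every $I'\cup N^\kappa$ is a matching. It satisfies $y'(E\setminus(I\cup X))\le Rq^{38}\le R(q/2)^{40}$ and
\[
y'(E_c)\ge(1-1/q)\bar y(E_c)-1\ge k-8\gamma-1\qquad(c\in H).
\]
Lemma~\ref{lem:round} with $p=q$ now gives a matching that avoids $V(A)$ and has at most $R(q/2)^{40}$ edges outside $I\cup X$. It has at least $k-9\gamma-1-170q\ge k-10\gamma$ edges of each color in $H$. Discarding surplus edges completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The initial pair $(\emptyset,k_0)$ is $\ell k_0$-good. If there is no round, then $\ell k_0\le R/\delta^{120}$. Otherwise $\ell k_0\le Rq^{40}$ in the first round, and $q/2<\delta^{-3}$ in the last. By Lemmas~\ref{lem:tele} and~\ref{lem:step2}, the final pair is $(R/\delta^{120})$-good with probability at least
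\[
\prod_q\tfrac12e^{-\ell/q}\ge\prod_qe^{-2\ell/q}\ge e^{-\ell}.
\]
There is in fact some room in this bound. Let $q$ be the least power of two with $q\ge\delta^{-3}$. In both cases the final witness $N$ has $|N\setminus F|\le R(q/2)^{40}$, and $(q/2)^{40}\le\delta^{-120}-1$ by integrality. Hence $|(A\cup N)\setminus F|\le R/\delta^{120}$, and Lemma~\ref{lem:search} lists a matching with the required counts with probability at least $0.99$. So one of the $\lceil3e^\ell\rceil$ runs succeeds with probability at least $2/3$.

By \eqref{eq:range}, a run has $O(\log\ell)$ rounds, each taking $2^{O(\ell)}n^{O(1)}$ time. The final search takes $(R/(\delta\ell))^{O(\ell)}n^{O(1)}$ time.
\end{proof}

\section{Sampling and Stability of Hard-Core Distributions}\label{sec:hc}
We write $\Ent$ for entropy and $D(\cdot\|\cdot)$ for relative entropy, both with natural logarithms. We use the following result of Jerrum and Sinclair.

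\begin{theorem}[\cite{JS}]\label{thm:js}
A hard-core distribution on matchings can be sampled within total variation distance $\eta$ in time polynomial in the input length, the largest activity, and $\log(1/\eta)$.
\end{theorem}

Lemma~\ref{lem:sample} follows from the usual convex dual of entropy maximization; see \cite{SV}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
For $\theta\in\mathbb R^U$, let $\mu_\theta$ have activities $e^{\theta_e}$. Put $g(\theta)=\ln\sum_Xe^{\theta(X)}-\theta\cdot x$, where $X$ ranges over the matchings in $U$. This function is convex, and its gradient is the vector of marginals of $\mu_\theta$ minus $x$. Let $\theta^+$ be the positive part of $\theta$. As $\bar x\in P$, some matching has $\theta(X)\ge\theta^+\cdot\bar x$. Hence
\begin{equation}\label{eq:coercive}
g(\theta)\ge\frac1q\sum_{e\in U}\bar x_e|\theta_e| .
\end{equation}
So $g$ has a minimizer, at which the marginals are $x$. Every vertex is then covered with probability at most $1-1/q$, which proves (a).

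For (b), let $\theta^*$ minimize $g$ over the box $[-qT,\ell]^U$. If $\theta^*_e=-qT$, the marginal of $e$ would be at most $e^{-qT}<x_e$, contradicting optimality. Thus every marginal is at most $x_e$, with equality unless $\theta^*_e=\ell$. In particular $\mu_{\theta^*}$ is $q$-loose. By \eqref{eq:coercive} and $g(\theta^*)\le g(0)\le|U|$, at most $qT|U|/\ell$ coordinates equal $\ell$.

For $X\sim\mu_\theta$, the vector $\one_X-x$ is an unbiased estimate of $\nabla g(\theta)$ with norm at most $\sqrt{|U|}$. After $s$ steps of projected stochastic gradient descent, the averaged iterate has expected error at most $\sqrt{|U|/s}$ times the diameter of the box \cite{NJLS}. So polynomially many steps give a random $\theta$ in the box with $\Ex g(\theta)-g(\theta^*)\le0.01$. By the optimality of $\theta^*$,
\[
D(\mu_{\theta^*}\|\mu_\theta)=g(\theta)-g(\theta^*)-\nabla g(\theta^*)\cdot(\theta-\theta^*)\le g(\theta)-g(\theta^*).
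\]
By Pinsker's and Jensen's inequalities, a final sample from $\mu_\theta$ is within total variation distance $1/8$ of $\mu_{\theta^*}$. We draw all samples by Theorem~\ref{thm:js}, with enough precision to add at most $1/8$ to this distance. All activities are at most $e^\ell$, which gives the running time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\Delta=2q^3$ and $\Lambda=16q^4$. We first prove two claims about $\mu$, which apply equally to $\nu$. Let $\lambda$ be the activities of $\mu$, and call an edge \emph{strong} if $\lambda_e>\Lambda$.

\begin{claim}\label{cl:small}
Every component of the graph of strong edges has fewer than $2q$ vertices.
\end{claim}
\begin{proof}
Write $p_u,p_{uv},p_{uvz}$ for the probabilities that the indicated distinct vertices are all uncovered. Take a matching $X$ that misses $u$ and $z$, and a matching $X'$ that misses $v$. Exchange their edges along the component of $v$ in $X\triangle X'$, which is a path starting at $v$. This map is injective and preserves the product of the two probabilities. The path ends at $z$, ends at $u$, or contains neither. These three cases give
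\[
p_{uz}p_v\le p_{uv}p_z+p_{vz}p_u+p_{uvz}.
\]
Put $\phi(u,v)=p_{uv}/(p_up_v)$. Dividing by $p_up_vp_z$ and using looseness, we get $\phi(u,z)\le\phi(u,v)+2q^3p_{vz}$.

If $vz$ is strong, then $p_{vz}\le1/\Lambda$, since $\lambda_{vz}p_{vz}$ is the marginal of $vz$. In that case both $2q^3p_{vz}$ and $\phi(v,z)$ are at most $1/(8q)$. Hence $\phi\le1/4$ for any two vertices joined by a strong path with at most $2q$ edges.

Suppose that a set of $2q$ vertices is connected by strong edges, and let $J$ count its uncovered vertices. Then $\Ex J\ge2$, and
\[
(\Ex J)^2\le\Ex J^2\le\Ex J+\tfrac14(\Ex J)^2\le\tfrac34(\Ex J)^2,
\]
a contradiction.
\end{proof}

For a subgraph $K'$ of $K$, let $\mu_{K'}$ be the hard-core distribution on $K'$ with activities $\lambda$. Let $f(X)$ be the distance from $X$ to $\mathcal A$, and let $\sigma=65q^8\sqrt m$.

\begin{claim}\label{cl:conc}
Under every $\mu_{K'}$ we have $\Ex e^{s(f-\Ex f)}\le e^{s^2\sigma^2/2}$ for all real $s$.
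\end{claim}
\begin{proof}
We first couple $\mu_{K'}$ with $\mu_{K'-v}$ for a vertex $v$. Reveal the edge at $v$ under $\mu_{K'}$. If there is none, take the two samples equal and stop. If it is $vv'$, it remains to couple $\mu_{K'-v}$ with $\mu_{K'-v-v'}$, and we continue at $v'$. The two samples differ exactly on the path traversed.

In each step, traversing an edge $e$ is at most $\lambda_e$ times as likely as stopping. We stop exactly once, so the expected number of non-strong edges on the path is at most $\Delta\Lambda$. By Claim~\ref{cl:small}, the expected length of the path is at most $2q(1+\Delta\Lambda)$.

Now expose a sample of $\mu_{K'}$ edge by edge. At any time, the undetermined part has distribution $\mu_{K''}$ for a subgraph $K''$. The two outcomes for its next edge $uv$ leave $\mu_{K''-uv}$ and $\mu_{K''-u-v}$. Applying the coupling twice shows that the two conditional expectations of $f$ differ by at most $1+4q(1+\Delta\Lambda)\le130q^8$. Hoeffding's lemma, applied to each of the at most $m$ steps, proves the claim.
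\end{proof}

For any distribution $\pi$, the entropy inequality gives $s(\Ex_\pi f-\Ex_{\mu_{K'}}f)\le D(\pi\|\mu_{K'})+s^2\sigma^2/2$. Optimizing over $s$, we obtain
\begin{equation}\label{eq:transport}
|\Ex_\pi f-\Ex_{\mu_{K'}}f|\le\sigma\sqrt{2D(\pi\|\mu_{K'})}.
\end{equation}

Next we bound $|\Ex_\mu f-\Ex_\nu f|$. This quantity is symmetric in $\mu$ and $\nu$, so for this step we may assume $\Ent(\mu)\le\Ent(\nu)$. Take the endpoints of the edges on which the marginals differ, and let $W$ be the union of the vertex sets of their strong components. Then $|W|\le4qw$, and no strong edge leaves $W$. Let $\mu',\nu'$ be the distributions of the restrictions to $K-W$ of samples from $\mu,\nu$. Let $\mu^\circ=\mu_{K-W}$.

Write $\Phi(\cdot)$ for the total weight of the matchings of a subgraph under $\lambda$. The extensions of a matching of $K-W$ by edges meeting $W$ have total weight at most $\Phi(K[W])(1+\Lambda)^{\Delta|W|}$. On the other hand, $\Phi(K)\ge\Phi(K[W])\Phi(K-W)$. Hence $\mu'\le(1+\Lambda)^{\Delta|W|}\mu^\circ$ pointwise, and
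\[
D(\mu'\|\mu^\circ)\le\Delta|W|\ln(1+\Lambda).
\]
The distributions $\mu'$ and $\nu'$ have the same marginals. In particular, neither uses an edge with $\lambda_e=0$. As $\ln\mu^\circ(X)$ is affine in $\one_X$, it has the same expectation under both. Therefore
\[
D(\nu'\|\mu^\circ)-D(\mu'\|\mu^\circ)=\Ent(\mu')-\Ent(\nu')\le\Ent(\nu)-\Ent(\nu')\le\Delta|W|\ln2 .
\]
So both relative entropies are at most $\Delta|W|\ln(2+2\Lambda)\le q^5w$. Restriction removes at most $|W|$ edges from a matching. By \eqref{eq:transport},
\[
|\Ex_\mu f-\Ex_\nu f|\le8qw+2\sigma\sqrt{2q^5w}.
\]

Finally, Claim~\ref{cl:conc} for $\nu$ gives $e^{-w}\le\nu(f=0)\le\exp(-(\Ex_\nu f)^2/(2\sigma^2))$, so $\Ex_\nu f\le\sigma\sqrt{2w}$. For $\mu$, it gives $f\le\Ex_\mu f+\sigma\sqrt{2w}$ with probability at least $1-e^{-w}$. In that event
\[
f\le2\sigma\sqrt{2w}+8qw+2\sigma\sqrt{2q^5w}=O(q^{10.5}\sqrt{mw}),
\]
which is at most $q^{11}\sqrt{mw}$ for large $q$.
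\end{proof}

\section{A Constant-Factor Approximation in $2^\ell n^{O(1)}$ Time}\label{sec:const}
Let $\alpha>0$. Then $G$ has a \emph{rainbow} matching $A$ with exactly one edge of each color. As in \cite{BFIS}, we begin by finding one with the randomized $2^\ell n^{O(1)}$ time algorithm of Gupta et al.\ \cite{Gupta}.

\medskip\noindent\textbf{The Algorithm.} Try all values of $\OPT$, $a$ and $b$. If $b<6000$, the candidate is $A$. Otherwise, find $x\in P$ with $x(E)=\OPT$ and $a\le x(E_c)\le b$ for all $c$, and round it by Lemma~\ref{lem:round} with $p=2$. While some color is missing, insert the edge of $A$ of that color. The result $M$ is the candidate. Return the largest balanced subset of any candidate.

\begin{theorem}\label{thm:const}
For $\alpha>0$, there is a randomized $(1/6000,1)$-approximation for \PFM{} that runs in $2^\ell n^{O(1)}$ time.
\end{theorem}
\begin{proof}
If $b<6000$, then $A$ is balanced and $|A|=\ell\ge\OPT/b$. Otherwise we use Lemma~\ref{lem:trim} with $b'=\lfloor b/3000\rfloor\ge2$. Then $1/6000\le\rho\le1/3000$ and $t\le2\rho\,\OPT$. If $a\ge1500$, rounding leaves at least $a/2-340\ge a/4$ edges of each color, and nothing is inserted. If $a<1500$, then $|M_c|\ge1\ge2\rho a$. So (i) holds.

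Let $Q=\{c:|M_c|<b'\}$. An inserted edge is never deleted, and it remains the only edge of its color. Hence there are at most $|Q|$ insertions, which delete at most $2|Q|$ edges. By Lemma~\ref{lem:round} and $|M_c|\ge1$,
\[
\sum_{c\in Q}x(E_c)\le2\Big(\sum_{c\in Q}|M_c|+2|Q|\Big)+680|Q|\le686\sum_{c\in Q}|M_c|\le\frac1\rho\sum_{c\in Q}|M_c| .
\]
For $c\notin Q$ we have $\min\{|M_c|,b'\}=b'\ge\rho\,x(E_c)$. This gives (ii).
\end{proof}

For $\ell\le1500$, Theorem~\ref{thm:main} gives ratio $1/2$ in polynomial time. For larger $\ell$ we have $1/6000>1/(4\ell)$. So the ratio of \cite{BFIS} is improved for every $\ell$, within the same time bound and without violation.

\section{Hardness of Approximation for \PFM}\label{sec:hard}
We reduce from $k$-\textsc{Clique} on a graph with vertex set $\{1,\dots,h\}$ and at least one edge. The colors are $0$ and the pairs $(i,1),(i,2)$ for $1\le i\le k$, so $\ell=2k+1$. Put $s=kh^2$.

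An \emph{option} is a multiset of at least two colors. A \emph{selector} for a list of options has two terminals, joined by internally disjoint paths, one for each option. The path for an option of size $p$ has $2p-1$ edges. Its odd edges carry the colors of the option, and its even edges have color $0$. A perfect matching of a selector uses the odd edges of exactly one path and the even edges of all the others. We take the disjoint union of the following selectors.
\begin{itemize}
\item For each $i$, a selector with one option per vertex $v$. This option has $s-(k-1)v$ copies of $(i,1)$ and $s-(k-1)v^2$ copies of $(i,2)$.
\item For each $i<j$, a selector with one option per ordered pair $(u,v)$ of adjacent vertices. This option has $u,u^2,v,v^2$ copies of $(i,1),(i,2),(j,1),(j,2)$, respectively.
\end{itemize}
Give every nonzero color the target $s$. Choose the target of color $0$ so that the targets sum to half the number of vertices. Let $s^*$ be the largest target. For each color, add as many isolated edges of that color as its target falls short of $s^*$. The resulting graph has $n=2\ell s^*=(kh)^{O(1)}$ vertices. Set $\beta=1/\ell$, and let $\alpha\le1/\ell$ be arbitrary.

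\begin{lemma}
The input graph has a $k$-clique if and only if $\OPT=n/2$.
\end{lemma}
\begin{proof}
A perfect matching is balanced exactly when it has $s^*$ edges of each color. Equivalently, the selectors supply $s$ edges of each nonzero color. Let $v_i$ be the vertex selected for $i$, and let $(v_{ij},v_{ji})$ be the pair selected for $i<j$. The condition reads
\[
\sum_{j\ne i}v_{ij}=(k-1)v_i\qquad\text{and}\qquad\sum_{j\ne i}v_{ij}^2=(k-1)v_i^2\qquad\text{for all }i.
\]
As in the standard construction of average-free sets, these equations imply $\sum_{j\ne i}(v_{ij}-v_i)^2=0$. So they hold exactly when $v_{ij}=v_i$ for all $i\ne j$. Such a selection exists if and only if there is a $k$-clique.
\end{proof}

With $\eps=1/n$, a $(1-\eps,1)$-approximation is exact. This proves the following theorem.

\begin{theorem}\label{thm:hard}
Suppose that \PFM{} has a $(1-\eps,1)$-approximation running in $f(\ell)(1/\eps)^{o(\ell)}n^{O(1)}$ time, even just on bipartite graphs of treewidth at most two. Then $k$-\textsc{Clique} on $h$ vertices can be solved in $f'(k)h^{o(k)}$ time for some function $f'$. The resulting algorithm is randomized if the approximation is.
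\end{theorem}

This conclusion contradicts ETH, or its randomized version \cite{CHKX}. A refutation of ETH has recently been claimed, as reported in \cite{DRW}. Theorem~\ref{thm:hard} is a reduction and holds regardless of the status of that claim.

\section{Conclusions}
We have shown that exact proportional fairness is compatible with a $(1-\eps)$-approximation in $(1/\eps)^{O(\ell)}n^{O(1)}$ time. This answers the question of \cite{BFIS} for randomized algorithms. A deterministic algorithm with the same bound would solve \textsc{Exact Matching} in general graphs in polynomial time: take two colors, pad as in Section~\ref{sec:hard}, and set $\eps=1/n$. That is a long-standing open problem; see \cite{Goel}. We made no attempt to optimize the constant in the exponent, and its correct value remains open. So does the extension to the weighted problem of \cite{Duppala}.

\end{document}
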